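# A Short Convergence Proof for Reduced-Memory Kalman Based Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the $O(1/k)$ convergence theorem of Wang and Patel for reduced Kalman-based Stochastic Gradient Descent. The difficulty in that theorem is that the Hessian estimate and the gradient estimate share the newest observation. The original proof tracks the distance to a "ghost" estimator and needs a quantitative bound on the error of the inverse Hessian estimate. We show that neither step is necessary. The step-size condition is a strict inequality, so the usual one-step estimate tolerates any small perturbation of the gain matrix, even one that depends on the newest covariate. The strong law of large numbers then finishes the proof. We obtain the same conclusion for the same step-sizes, using four moments of the covariates instead of eight.

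## 1. Introduction

Least squares problems with streaming data are commonly posed as

$$\min_\beta \mathbb{E}\left[(Y-X'\beta)^2\right], \tag{1}$$

where $X\in\mathbb{R}^p$ is a random covariate, $X'$ is its transpose and $Y$ is the response. Kalman-based Stochastic Gradient Descent (k-SGD) solves (1) while storing a $p\times p$ matrix [7]. Wang and Patel [9] proposed a reduced version that stores only a diagonal matrix and a few recent covariates. Their main result [9, Theorem 2] is a mean-square rate of $O(1/k)$ on events of probability arbitrarily close to one.

The only proof of this theorem that we know is the original one. It expands the squared distance between the iterate and a ghost estimator into ten terms. It then bounds the conditional fourth moment of a difference of inverse Hessian estimates by $O(k^{-9/2})$, using entrywise tail bounds, and finally solves a nonlinear recursive inequality.

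Related analyses do not give the theorem as they stand, for one of three reasons: (1) they require the gain matrix to be determined before the new observation arrives [1, 3, 4, 6]; (2) they allow dependence but conclude only convergence to a neighborhood of the solution [5]; (3) they use a telescoping identity that is lost when old covariates are compressed to a diagonal [7].

Our tools are classical. The closest idea is that a limit for the gain, with no rate, can be enough. It appears in the central limit theorems of Fabian [3] and of Leluc and Portier [6], and modifying a recursion off a likely event is a standard device in that literature. Comparing a dependent gain with one that ignores the newest sample is familiar from the analysis of AdaGrad [10]. We take the norm and the conditioning on the newest covariate from [7, 9], and our last step is a case of Chung's lemma [2], which we reprove. Our contribution is to notice that a fixed pathwise tolerance on the gain is all that the dependence requires. In summary:

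1. We prove both theorems of [9] from a single one-step estimate, with no tail bounds and no recursion for the difference of the two estimators.
2. We need only fourth moments, and we obtain almost sure convergence as a by-product.

## 2. Method & Algorithm

We recall reduced k-SGD. Fix a memory $m\ge 0$, parameters $\gamma,\eta>0$ and a vector $\beta_0$. Write $S_i=X_iX_i'$, and let $\operatorname{diag}\{M\}$ be the diagonal part of a matrix $M$. Step $k\geq 1$ keeps $X_r,\dots,X_k$, where $r=\max\{k-m,1\}$, and summarizes the older covariates by

$$C_{k-1}=\Big(I_p+\frac1\gamma\sum_{i<r}\operatorname{diag}\{S_i\}\Big)^{-1}. \tag{2}$$

It computes the directions

$$v_j=\Big(I_p-\frac{v_{j-1}X_{j-1}'}{\gamma+X_{j-1}'v_{j-1}}\Big)\cdots\Big(I_p-\frac{v_rX_r'}{\gamma+X_r'v_r}\Big)C_{k-1}X_j,\qquad j=r,\dots,k, \tag{3}$$

where the product is empty for $j=r$, and sets

$$\beta_k=\beta_{k-1}+\frac{\eta\, v_k}{\gamma+X_k'v_k}\,(Y_k-X_k'\beta_{k-1}). \tag{4}$$

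By the Sherman–Morrison formula (Appendix A), this is

$$\beta_k=\beta_{k-1}+\eta H_k^{-1}X_k(Y_k-X_k'\beta_{k-1}),\qquad H_k=\gamma I_p+\sum_{i<r}\operatorname{diag}\{S_i\}+\sum_{i=r}^kS_i. \tag{5}$$

The factor $1/\gamma$ in (2) is the normalization analyzed in [9, (8), (83), (87)], but it is missing from the update printed in [9, (5)]. Appendix D shows that our proof also covers the printed update when $\gamma\le1$, and that the theorem can fail for that update when $\gamma$ is large.

## 3. Analysis of Convergence

Since $H_k$ contains $X_k$, it cannot be taken out of an expectation conditioned on the past. We get around this in two steps. First, we show that the rate $O(1/k)$ holds whenever the gain stays within a fixed distance of the right deterministic matrix, however it depends on $X_k$. Second, we note that with high probability the actual gain does so from some fixed time on.

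Assumptions 1 and 2 are those of [9]. Assumption 3 is weaker than its counterpart there, which asks for all moments up to order eight.

**Assumption 1** *The pairs $(X_k,Y_k)$ are i.i.d., and $Y_k=X_k'\beta_*+\varepsilon_k$ for a fixed $\beta_*\in\mathbb{R}^p$, with $\mathbb{E}[\varepsilon_k|X_k]=0$ and $\mathbb{E}[\varepsilon_k^2|X_k]=\sigma^2$.*

**Assumption 2** *The matrix $Q_*=\mathbb{E}[X_1X_1']$ is finite and positive definite.*

**Assumption 3** $\mathbb{E}\|X_1\|_2^4<\infty$.

Throughout, $\langle x,y\rangle=x'Q_*y$ and $\|x\|^2=\langle x,x\rangle$. Thus $\|\cdot\|$ is the norm $\|\cdot\|_{Q_*}$ of [9], and matrices carry the operator norm that it induces. Let $Q_d=\operatorname{diag}\{Q_*\}$, which is positive definite.

The ghost estimator starts from a fixed $\theta_0$ and uses the mean of $H_k$:

$$\theta_k=\theta_{k-1}+\eta\,(\mathbb{E}H_k)^{-1}X_k(Y_k-X_k'\theta_{k-1}). \tag{6}$$

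In the notation of [9], $H_k=\gamma J_{C,k}$ and $\mathbb{E}H_k=\gamma J_{Q,k}$. The step-size condition of [9] is

$$\lambda:=\frac{\eta\,\lambda_{\min}(Q_*)}{\lambda_{\max}(Q_d)}>\frac12. \tag{7}$$

**Theorem 1** *Under Assumptions 1–3 and (7),*

$$\mathbb{E}\|\theta_k-\beta_*\|^2=O(1/k). \tag{8}$$

The fourth moment is not listed in [9, Theorem 1], but it is used in the proof there. It cannot be dropped: if $p=1$, $\theta_0\neq\beta_*$ and $\mathbb{E}X_1^4=\infty$, the left side of (8) is infinite.

The first bound in the next result is the main theorem of [9].

**Theorem 2** *Under Assumptions 1–3 and (7), for every $\delta>0$ there are an integer $K$ and events $D_K\supset D_{K+1}\supset\cdots$ with $\lim_k P(D_k)\ge1-\delta$ such that*

$$\mathbb{E}\left[\|\theta_k-\beta_k\|^2\,1_{D_{k-1}}\right]=O(1/k)\qquad\text{and}\qquad\mathbb{E}\left[\|\beta_k-\beta_*\|^2\,1_{D_{k-1}}\right]=O(1/k). \tag{9}$$

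Appendices A–C contain the complete proofs.

## 4. Conclusion and Future Goals

The rate of reduced k-SGD rests on two properties of its Hessian estimate: $H_k/k$ converges almost surely, and $H_k$ does not involve the newest response $Y_k$. The speed of that convergence plays no role. Our argument leaves two questions open:

1. Can the indicators in (9) be removed?
2. Is there an equally short proof for gains that involve $Y_k$, as in AdaGrad?

## Appendix A. Explicit update formula for reduced k-SGD

**Lemma 3** *The updates (2)–(4) are the same as (5).*

**Proof** Fix $k$. Put $M_r=C_{k-1}$ and $M_{j+1}=(M_j^{-1}+S_j/\gamma)^{-1}$, so that $M_{k+1}=\gamma H_k^{-1}$. The Sherman–Morrison formula reads

$$M_{j+1}=\Big(I_p-\frac{M_jX_jX_j'}{\gamma+X_j'M_jX_j}\Big)M_j. \tag{10}$$

By induction on $j$, the matrix applied to $X_j$ in (3) is therefore $M_j$, and $v_j=M_jX_j$. Applying (10) with $j=k$ to $X_k$ gives $H_k^{-1}X_k=v_k/(\gamma+X_k'v_k)$. ■

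## Appendix B. The Proofs of Theorems 1 and 2

By (5) and (6), the errors $\beta_k-\beta_*$ and $\theta_k-\beta_*$ both obey a recursion of the form

$$u_k=u_{k-1}-\frac1k B_k\,(S_ku_{k-1}-X_k\varepsilon_k). \tag{11}$$

The gain $B_k$ is $A_k:=\eta kH_k^{-1}$ for the first error and $\bar A_k:=\eta k(\mathbb{E}H_k)^{-1}$ for the second. Each $A_k$ is a bounded random matrix because $H_k\succeq\gamma I_p$.

With $T_n=S_1+\dots+S_n$, we have $H_k=\gamma I_p+\operatorname{diag}\{T_{r-1}\}+T_k-T_{r-1}$. By the strong law of large numbers, $T_k/k$ and $T_{r-1}/k$ tend to $Q_*$ almost surely. Their means have the same limit. Hence $H_k/k$ and $\mathbb{E}H_k/k$ tend to $Q_d$, and

$$A_k\to A:=\eta Q_d^{-1}\ \text{ almost surely},\qquad \bar A_k\to A. \tag{12}$$

Lemma 4 in Appendix C provides $\rho>0$ such that (11) has rate $O(1/k)$ when its gains lie within $\rho$ of $A$ from a fixed time on.

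**Proof of Theorem 1** The gains $\bar A_k$ are deterministic and tend to $A$, so Lemma 4 applies. ■

**Proof of Theorem 2** By (12), we can choose $K$ so that the decreasing events

$$D_k=\{\|A_j-A\|\le\rho\ \text{ for } K\le j\le k+1\}$$

satisfy $\lim_kP(D_k)\ge1-\delta$. Let $u_k$ solve (11) with $u_0=\beta_0-\beta_*$ and

$$B_j=\begin{cases}A&\text{if } j\ge K\text{ and }\|A_j-A\|>\rho,\\ A_j&\text{otherwise.}\end{cases}$$

Each $B_j$ is a bounded function of $X_1,\dots,X_j$, and $\|B_j-A\|\le\rho$ for $j\ge K$. So $\mathbb{E}\|u_k\|^2=O(1/k)$ by Lemma 4.

On $D_{k-1}$ we have $B_j=A_j$ for all $j\le k$, and hence $\beta_k-\beta_*=u_k$. This proves the second bound in (9). The first follows from it, Theorem 1 and the inequality $\|\theta_k-\beta_k\|^2\le2\|\theta_k-\beta_*\|^2+2\|\beta_k-\beta_*\|^2$. ■

## Appendix C. Technical Lemma

**Lemma 4** *Under Assumptions 1–3 and (7), there is $\rho>0$ with the following property. Let each $B_k$ be a bounded measurable function of $X_k$ and the first $k-1$ observations. Suppose that $\|B_k-A\|\le\rho$ for all $k\ge K$, where $K$ is deterministic and $A=\eta Q_d^{-1}$. Then the solution of (11) from any fixed $u_0$ satisfies $\mathbb{E}\|u_k\|^2=O(1/k)$.*

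**Proof** Let $\mu=\mathbb{E}\|S_1\|$. By (7), we can fix $\rho>0$ and $a$ with $1<a<2(\lambda-\rho\mu)$. Write $\mathbb{E}_k$ for expectation given the first $k-1$ observations, and put $u=u_{k-1}$ and $g=S_ku-X_k\varepsilon_k$. Then

$$\mathbb{E}_k\|g\|^2\le2\,\mathbb{E}\big[\|S_1\|^2\big]\,\|u\|^2+2\sigma^2\,\mathbb{E}\|X_1\|^2, \tag{13}$$

and both moments are finite by Assumption 3. Since each $B_k$ is bounded, induction shows that $b_k:=\mathbb{E}\|u_k\|^2$ is finite for all $k$.

Let $k\ge K$. Given $X_k$ and the past, $u$ and $B_k$ are fixed and $\varepsilon_k$ has mean zero. Hence $\mathbb{E}_k\langle u,B_kX_k\varepsilon_k\rangle=0$. The dependence between $B_k$ and $S_k$ is removed by the pathwise inequality

$$\langle u,B_kS_ku\rangle\ge\langle u,AS_ku\rangle-\rho\,\|S_k\|\,\|u\|^2.$$

Since $S_k$ is independent of the past and $Q_*AQ_*\succeq\lambda_{\min}(A)Q_*^2\succeq\lambda Q_*$, we obtain

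$$\mathbb{E}_k\langle u,B_kg\rangle\ge u'Q_*AQ_*u-\rho\mu\|u\|^2\ge(\lambda-\rho\mu)\|u\|^2. \tag{14}$$

Now expand $\|u_k\|^2=\|u-B_kg/k\|^2$ and use (13), (14) and $\|B_k\|\le\|A\|+\rho$. There is a constant $c$ such that, for all $k$ beyond a deterministic index $K'\ge\max\{K,a\}$,

$$\mathbb{E}_k\|u_k\|^2\le\Big(1-\frac{2(\lambda-\rho\mu)}k\Big)\|u\|^2+\frac{c\,(1+\|u\|^2)}{k^2}\le\Big(1-\frac ak\Big)\|u\|^2+\frac c{k^2}. \tag{15}$$

For such $k$, put $L=\max\{(k-1)b_{k-1},\,c/(a-1)\}$. Taking expectations in (15) gives

$$kb_k\le(k-a)\,b_{k-1}+\frac ck\le\frac{k-a}{k-1}L+\frac{a-1}{k-1}L=L.$$

By induction, $kb_k\le\max\{K'b_{K'},\,c/(a-1)\}$ for all $k\ge K'$. ■

## Appendix D. Almost sure convergence and the factor $1/\gamma$

Nothing in this appendix is needed for Theorems 1 and 2. Convergence with probability one is listed as a future goal in [9]. The supermartingale argument of [8] gives the following form of it.

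**Corollary 5** *Under the hypotheses of Theorem 2, $k^s\|\beta_k-\beta_*\|^2\to0$ and $k^s\|\theta_k-\beta_*\|^2\to0$ almost surely for every $s\in(0,1)$.*

**Proof** For $u_k$ as in Lemma 4, let $W_k=k^s\|u_k\|^2+c\sum_{j>k}j^{s-2}$. Since $k^s(1-a/k)\le(k-1)^s$, (15) shows that $(W_k)_{k\ge K'}$ is a nonnegative supermartingale. It therefore converges almost surely. The limit is zero by Fatou's lemma, because $\mathbb{E}W_k\to0$. This proves the claim for $\theta_k$. It also proves the claim for $\beta_k$ on $\bigcap_kD_k$, which has probability at least $1-\delta$, and $\delta$ is arbitrary. ■

Finally, suppose that $1/\gamma$ is deleted from (2) while the ghost estimator is left unchanged. Then the diagonal sum in (5) is multiplied by $\gamma$, so $A_k\to A/\gamma$. The proof of Theorem 2 applies with $A/\gamma$ in place of $A$, provided that also $\lambda/\gamma>1/2$. This is automatic for $\gamma\le1$.

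Some such restriction is necessary. Take $p=1$, $X_k\equiv1$, $\eta=1$, $\gamma=4$ and standard Gaussian noise, so that (7) holds. The modified $H_k$ is at least $5$ and equals $4k+O(1)$. The coefficient of $\varepsilon_1$ in $\beta_k$ is $H_1^{-1}\prod_{j=2}^k(1-H_j^{-1})$, which has exact order $k^{-1/4}$. Thus $\sqrt k(\beta_k-\beta_*)$ is Gaussian with variance tending to infinity. Together with Theorem 1, this gives $\sqrt k\,|\theta_k-\beta_k|\to\infty$ in probability, so (9) fails for every $\delta<1$.
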